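# A Sharp Memory Threshold for the Age of Information in Overloaded Multi-Source Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how much memory a server shared by $K$ Poisson sources needs in order to keep their ages of information (AoIs) small. The server delivers packets at rate at most $\mu$, holds at most $B$ packets, and is run by an arbitrary finite-state Markovian controller. The average AoI is always at least $K/(2\mu)$, and that of the preemptive M/M/1/1 system is more than twice this bound. We determine the memory needed to close the gap in an overloaded system with a small buffer. Let the sources have a common rate $\lambda_1$ and put $n=\mu/\lambda_1$. Suppose that $n\to\infty$, $n/K\to0$, $B\to\infty$, and $B\log K=o(n)$. Then the bound is asymptotically attainable with $\frac{\pi^2}{6\log 2}n\approx2.373\,n$ bits, and with no smaller multiple of $n$. The result extends to finitely many source types with different rates and weights. We also prove an age–memory inequality for all parameter values. In the same limit, it shows that the gain below the threshold is proportional to the memory, up to constant factors.

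**Index Terms**—Age of information, queueing theory, multiple sources, packet management, finite-state controllers, information-theoretic lower bounds.

## I. Introduction

In a large monitoring system, many sensors send status packets to one server, which may be able to forward only a small part of them. If its buffer is small, the server must decide almost immediately which packets to keep. A good decision depends on which sensors were served recently, and this information has to be stored.

The freshness of the forwarded information is measured by the age of information (AoI) [1]. Let $\tau_k(t)$ be the generation time of the freshest packet of source $k$ delivered by time $t$. The AoI of source $k$ is
$$A_k(t):=t-\tau_k(t).$$

Systems with multiple sources have been analyzed in several ways. Yates and Kaul [2] derived average AoIs for exponential servers, using finite-state Markov models. Najm and Telatar [3] treated preemption with general service times. Jiang, Tokuyama, Wada, and Yajima [4] turned to the relation between the sources, and found that the two AoIs of a preemptive M/M/1/1 system are always negatively correlated. Jiang and Miyoshi [5] obtained the joint transform for general service times, and Abd-Elmagid and Dhillon [6] developed a joint analysis of finite-state models. Rules that use the source of a packet were analyzed in [7], [8].

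On the optimization side, Kadota et al. [9] gave a lower bound on the average AoI and a randomized scheduler within a factor of two of it. Better schedulers use the AoI of every source [9], [10], or one buffer place for every source [11].

The analysis in [4] was motivated by the management of shared servers. We observe below that its negative correlation marks a limitation: two negatively correlated AoIs on a server of rate $\mu$ average at least twice the standard lower bound. A similar statement holds for $K$ sources. To do better, the server must create a different dependence, and it can do so only through its state. None of the above studies determines how large this state must be.

In this paper, we consider all finite-state Markovian systems with independent Poisson sources. We make two contributions. First, we prove that a system with $M$ nats of memory and room for $B$ packets satisfies
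$$\sum_k\frac1{\lambda_k}\left(\frac1{\mathsf E[A_k]}-\theta_k\right)^+\le82(M+B),$$
where $\lambda_k$ and $\theta_k$ are the arrival rate and the throughput of source $k$. The left-hand side is zero for the model of [4].

Second, as our main result, we find the exact first-order memory needed to attain the lower bound on the weighted AoI. It is
$$\frac{\pi^2}{6}\sum_k\frac{f_k}{\lambda_k}\quad\text{nats},$$
where $f_k$ is the optimal throughput of source $k$. This holds for finitely many source types, in a many-source limit with growing overload and a small but growing buffer. In this limit, the memory per source tends to zero.

The closest earlier work lies outside the AoI literature. Gamarnik, Tsitsiklis, and Zubeldia [12] proved memory lower bounds for load balancing. Menuhin and Naor [13] determined, up to constant factors, how unpredictably a dealer with limited memory can deal a deck. Our server faces a related task, because it must serve each source about once per round although arrivals are unpredictable. However, it may repeat, skip, delay, and reorder packets, and we determine the constant. Adding up the information that one memory state holds about past inputs is an idea from streaming lower bounds [14]. The hypothesis on $S$ in Lemma 5 is the spread condition used in [15].

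Section II defines the model. Section III proves the age–memory inequality, and Section IV proves the threshold. Section V gives a numerical example, and Section VI concludes.

## II. System Model

Let $\mathbb K:=\{1,\dots,K\}$. Source $k\in\mathbb K$ generates packets according to a Poisson process $N_k$ with rate $\lambda_k>0$, independently of the other sources. We write $\lambda:=\sum_k\lambda_k$, and $\lambda_{\min}$ and $\lambda_{\max}$ for the extreme rates. All logarithms are natural.

The server and its controller form a finite, irreducible, stationary Markov chain $X(t)=(Z(t),Y(t))$ with right-continuous paths. At an arrival from source $k$, the component $Y$ is updated by a randomized rule that may depend on $k$ and on the current state. In addition, internal transitions occur at state-dependent rates, and some of them deliver one packet.

The component $Z$ is the *environment*. It changes only at internal transitions, with rates that depend on $Z$ alone. It can contain clocks, random seeds, cyclic schedules, and channel states.

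The state $x$ determines the set $Q(x)$ of sources that have a packet in the system. A packet can enter only when it arrives, and it leaves when it is delivered or discarded. Packets may be discarded at any transition.

We call such a system an *$(M,B)$-system* if:

- $Y$ takes at most $\mathrm e^M$ values;
- at most $B$ packets are held, including those in service;
- the total delivery rate is at most $\mu$ in every state.

Thus the memory is $M$ nats, or $M/\log2$ bits. The environment and the computation of the transition rules are not charged. The controller knows the AoIs only to the extent that it stores them. The preemptive M/M/1/1 system is a $(\log(K+1),1)$-system.

Let $\mathcal G_t$ be generated by the history up to time $t$ and the whole path of $Z$. Since $Z$ is autonomous, the arrivals after $t$ are independent of $\mathcal G_t$.

Let $A_k$ denote the stationary AoI and $\theta_k$ the delivery rate of source $k$. Then $\theta:=\sum_k\theta_k\le\mu$. If $\theta_k=0$, we set $\mathsf E[A_k]=\infty$. Otherwise, let $\mathsf E_k^0$ be the Palm expectation at deliveries of source $k$, and let $R_k$ be the time until its next delivery. The AoI is at least the time since the last delivery, so the Palm inversion formula [16] gives
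$$\theta_k\mathsf E^0_k[R_k]=1,\qquad \mathsf E[A_k]\ge\frac{\theta_k}2\mathsf E^0_k[R_k^2]\ge\frac1{2\theta_k}.\tag{1}$$
These relations hold for stationary systems with unlimited memory and buffers as well. They imply that the average AoI is at least $K/(2\mu)$.

## III. An Age–Memory Inequality

In this section, we bound the reciprocals of the mean AoIs. By (1), their sum is at most $2\mu$. The preemptive M/M/1/1 system has $\mathsf E[A_k]=1/\theta_k$ [4], so its sum is less than $\mu$. The latter bound follows from negative dependence alone.

**Lemma 1.** *Suppose that the AoIs have finite $K$th moments and that $\mathrm{Cov}(A_k,\prod_{j\ne k}A_j)\le0$ for every $k$. Then $\sum_k1/\mathsf E[A_k]\le\mu$.*

*Proof.* The product $\Pi:=\prod_kA_k$ grows at rate $\sum_k\prod_{j\ne k}A_j$. It decreases only at deliveries, and by at most its current value. Stationarity and the hypothesis give
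$$\mu\mathsf E[\Pi]\ge\sum_k\mathsf E\Big[\prod_{j\ne k}A_j\Big]\ge\mathsf E[\Pi]\sum_k\frac1{\mathsf E[A_k]}.\qquad\square$$

For $K=2$, the hypothesis says that the correlation coefficient is nonpositive.

We next show that exceeding $\theta_k$ by $1/\mathsf E[A_k]$ costs memory. A *test* is a measurable function $\phi_k(u,x,x')\in\{0,1\}$ of a time lag $u\ge0$ and two states, which vanishes for large $u$. We define
$$V_k:=\mathsf E\int_{-\infty}^0\phi_k(-s,X(s-),X(0))\,N_k(\mathrm ds),$$
$$U_k:=\lambda_k\,\mathsf E\int_{-\infty}^0\phi_k(-s,X(s-),X(0))\,\mathrm ds,$$
and $I_k:=V_k-(\mathrm e-1)U_k$. A positive $I_k$ means that the present state helps to locate past arrivals of source $k$.

**Lemma 2.** *For any tests $\phi_1,\dots,\phi_K$, we have $\sum_kI_k\le M$.*

*Proof.* For each value $y$ of $Y$, define $\Lambda_y$ by
$$\log\Lambda_y:=\sum_k\int_{-\infty}^0\phi_k\big(-s,X(s-),(Z(0),y)\big)\{N_k(\mathrm ds)-(\mathrm e-1)\lambda_k\mathrm ds\},$$
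where the tests are set to zero if $(Z(0),y)$ is not a state. The integrands are $\mathcal G_s$-predictable, bounded, and supported on a bounded interval. Hence $\Lambda_y$ is the terminal value of a Poisson exponential martingale, and $\mathsf E[\Lambda_y]=1$. Jensen's inequality yields
$$\sum_kI_k=\mathsf E[\log\Lambda_{Y(0)}]\le\log\sum_y\mathsf E[\Lambda_y]\le M.\qquad\square$$

**Lemma 3.** *Let $b_k:=\mathsf P(k\in Q(X(0)))$. For each $k$, there is a test such that*
$$\frac1{\lambda_k}\left(\frac1{\mathsf E[A_k]}-\theta_k\right)^+\le82(I_k+b_k).$$

Appendix A constructs this test. Since $\sum_kb_k\le B$, summing over $k$ and applying Lemma 2 proves the following theorem.

**Theorem 1.** *Every $(M,B)$-system satisfies*
$$\sum_{k\in\mathbb K}\frac1{\lambda_k}\left(\frac1{\mathsf E[A_k]}-\theta_k\right)^+\le82(M+B).$$

The constant is not optimized. The Cauchy–Schwarz inequality turns Theorem 1 into a bound on weighted AoIs.

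**Corollary 1.** *For any weights $\omega_k>0$, every $(M,B)$-system satisfies*
$$\sum_k\omega_k\mathsf E[A_k]\ge\frac{(\sum_k\sqrt{\omega_k})^2}{\theta+82\lambda_{\max}(M+B)}.$$

## IV. Memory Threshold

In this section, we consider a sequence of systems with $K\to\infty$. The sources belong to a fixed finite set of types. Each type has a fixed arrival rate and a fixed positive weight, and its share of the sources is bounded away from zero. We assume
$$\mu\to\infty,\qquad\mu/K\to0,\qquad B\to\infty,\qquad B\log K=o(\mu).\tag{2}$$
The second condition says that the load $\lambda/\mu$ grows. The last one makes the memory used to describe the buffer negligible.

Let $\omega_k$ be the weight of source $k$. We define
$$f_k:=\frac{\mu\sqrt{\omega_k}}{\sum_j\sqrt{\omega_j}},\qquad n:=\sum_k\frac{f_k}{\lambda_k},\qquad\Delta:=\frac1\mu\sum_kf_k^2\,\mathsf E[A_k].$$
Then $\sum_kf_k=\mu$, $\max_kf_k\to0$, and $\mu/\lambda_{\max}\le n\le\mu/\lambda_{\min}$. The quantity $\Delta$ is the weighted sum of the mean AoIs divided by $(\sum_k\sqrt{\omega_k})^2/\mu$. Let $\Delta^*(\beta)$ be its infimum over all $(\beta n,B)$-systems.

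If $\Delta<\infty$, expanding the square and using (1) gives
$$\sum_k\theta_k\mathsf E_k^0[(f_kR_k-1)^2]\le2\mu\Delta-2\mu+\theta\le(2\Delta-1)\mu.\tag{3}$$
In particular, $\Delta\ge1/2$ for any amount of memory. Under the hypothesis of Lemma 1, we have $\Delta\ge1$.

We first show that two states of a nearly optimal system reveal which sources were served between them. Let $D_t$ be the set of sources with a delivery in $(0,t]$.

**Lemma 4.** *Suppose that $\Delta\le(1+\varepsilon)/2$. For each $t>0$, there is a set $\widehat D_t$, determined by $X(0)$ and $X(t)$, whose symmetric difference with $D_t$ satisfies*
$$\mathsf E|\widehat D_t\mathbin\triangle D_t|\le16\varepsilon\mu t.$$

*Proof.* Let $\rho_k(x)$ be the mean time from state $x$ until the next delivery of source $k$. Define
$$\Xi_k(t):=\rho_k(X(t))-\rho_k(X(0))+t-\sum_s\rho_k(X(s)),$$
where $s$ runs over the deliveries of source $k$ in $(0,t]$. By the first-step equation for $\rho_k$, this is a martingale with stationary increments.

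At the first delivery, $\Xi_k$ equals $R_k-\rho_k(X(0))$. Applying Palm inversion to its quadratic variation, and then optional stopping, we obtain
$$\mathsf E[\Xi_k(t)^2]=t\theta_k\mathsf E^0_k[(R_k-\rho_k(X(0)))^2].$$

Now put
$$\widehat D_t:=\{k:f_k(\rho_k(X(t))-\rho_k(X(0))+t)>1/2\}.$$
Source $k$ is classified correctly unless $f_k|\Xi_k(t)|\ge1/4$, or one of its deliveries $s\in(0,t]$ has $f_k\rho_k(X(s))\le3/4$. By Markov's inequality, the probability of an error is at most
$$16t\theta_k\left\{f_k^2\mathsf E^0_k[(R_k-\rho_k(X(0)))^2]+\mathsf E^0_k[(f_k\rho_k(X(0))-1)^2]\right\}.$$
Since $\rho_k(X(0))=\mathsf E_k^0[R_k\mid X(0)]$, the expression in braces equals $\mathsf E^0_k[(f_kR_k-1)^2]$. Summing over $k$ and using (3) completes the proof. $\square$

The next lemma converts this property into mutual information, denoted by $I(\cdot\,;\cdot)$. It allows the controller to choose among recent arrivals in an arbitrary, dependent way.

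**Lemma 5.** *Let $S$, $W$, and $\Gamma$ be random subsets of $\mathbb K$. Suppose that $\mathsf P(C\subset S)\le\sigma^{|C|}$ for every $C\subset\mathbb K$. Suppose also that $W$ is independent of $S$ and contains each $k$ independently with probability $p_k$. Then, for $0<\eta<1$,*
$$I(S;\Gamma)\ge(1-\eta)\sum_k\mathsf P(k\in S)\log\frac1{p_k+\eta}-\mathsf E|S\setminus\Gamma|\log\frac1\eta-\sigma\eta^{-1/\eta}\,\mathsf E|\Gamma\setminus W|.$$

*Proof.* Define
$$G(S,\Gamma):=\eta^{|S\setminus\Gamma|}\prod_{k\in S}(p_k+\eta)^{-(1-\eta)}.$$
Let $S'$ be a copy of $S$ independent of $(S,W,\Gamma)$, and let $\mathsf E'$ average over $S'$ only. The Gibbs variational inequality, applied conditionally on $\Gamma$, gives
$$I(S;\Gamma)\ge\mathsf E[\log G(S,\Gamma)]-\mathsf E[\log\mathsf E'G(S',\Gamma)].\tag{4}$$
The first expectation equals the first two terms of the claimed bound.

Put $\Gamma_0:=\Gamma\setminus W$. Then $G(S',\Gamma)\le G(S',W)\eta^{-|S'\cap\Gamma_0|}$, and Hölder's inequality yields
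$$\log\mathsf E'G(S',\Gamma)\le(1-\eta)\log\mathsf E'\big[G(S',W)^{1/(1-\eta)}\big]+\eta\log\mathsf E'\big[\eta^{-|S'\cap\Gamma_0|/\eta}\big].$$
The first term has nonpositive mean by Jensen's inequality, because
$$\mathsf E\big[G(S',W)^{1/(1-\eta)}\big]=\mathsf E\prod_{k\in S'}\frac{p_k+(1-p_k)\eta^{1/(1-\eta)}}{p_k+\eta}\le1.$$
For the second term, put $c:=\eta^{-1/\eta}$. We have
$$\mathsf E'\big[c^{|S'\cap\Gamma_0|}\big]=\sum_{C\subset\Gamma_0}(c-1)^{|C|}\mathsf P(C\subset S')\le\mathrm e^{\sigma c|\Gamma_0|}.$$
Substituting these estimates into (4) proves the lemma. $\square$

We also need a policy. It invites the sources in a cyclic order and accepts the first packet of each invited source. A clock determines who has been invited, so the controller only stores who has answered.

At time $t$ after its invitation, source $k$ has not answered with probability $\mathrm e^{-\lambda_kt}$. Let $H_b(y):=-y\log y-(1-y)\log(1-y)$. The entropy of this event, integrated over time, is
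$$\int_0^\infty H_b(\mathrm e^{-\lambda_kt})\,\mathrm dt=\int_0^\infty\log\frac1{1-\mathrm e^{-\lambda_kt}}\,\mathrm dt=\frac{\pi^2}{6\lambda_k}.\tag{5}$$
Indeed, the substitution $y=\mathrm e^{-\lambda_kt}$ reduces both integrals to $-\lambda_k^{-1}\int_0^1y^{-1}\log(1-y)\,\mathrm dy$. Appendix B turns this idea into a system with a fixed number of states and proves the following lemma.

**Lemma 6.** *Under (2), for every $\beta>0$,*
$$\limsup\Delta^*(\beta)\le\max\{1/2,\ 1-3\beta/\pi^2\}.$$

We can now state the main theorem.

**Theorem 2.** *Assume finitely many source types as above and the conditions (2).*

*(i) If $\beta\ge\pi^2/6$, then $\Delta^*(\beta)\to1/2$.*

*(ii) If $0<\beta<\pi^2/6$, then $\liminf\Delta^*(\beta)>1/2$. Moreover,*
$$\frac1{1+82\beta\lambda_{\max}/\lambda_{\min}}\le\liminf\Delta^*(\beta)\le\limsup\Delta^*(\beta)\le1-\frac{3\beta}{\pi^2}.\tag{6}$$

*For the lower bounds, the two conditions on $B$ in (2) can be replaced by $B=o(\mu)$.*

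*Proof.* Statement (i) follows from (3) and Lemma 6. The bounds (6) follow from Corollary 1 and Lemma 6. For the strict inequality in (ii), it suffices to show that any sequence of systems with $\Delta\to1/2$ has $\liminf M/n\ge\pi^2/6$. Write $\Delta=(1+\varepsilon)/2$, where $\varepsilon\to0$.

Fix $\eta\in(0,1)$, $\delta>0$, and a positive integer $J$. Let $S$ be the set of sources that have both an arrival and a delivery in $(0,\delta]$. We first show that
$$\sum_k|\mathsf P(k\in S)-f_k\delta|=o(\mu).\tag{7}$$
Let $d_k$ be the number of deliveries of source $k$ in $(0,\delta]$. Its mean is $\theta_k\delta$, and
$$0\le d_k-\mathbf 1\{k\in S\}\le(d_k-1)^++\mathbf 1\{k\in Q(X(0))\}.$$
Once $f_k\delta\le1/2$, we have
$$\mathsf E[(d_k-1)^+]\le\theta_k\delta\,\mathsf P_k^0(R_k\le\delta)\le4\theta_k\delta\,\mathsf E^0_k[(f_kR_k-1)^2].$$
Thus (3) gives $\sum_k|\mathsf P(k\in S)-\theta_k\delta|\le4\varepsilon\mu\delta+B$.

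By Jensen's inequality, (3) also gives $\sum_k(f_k-\theta_k)^2/\theta_k\le\varepsilon\mu$. Hence $\sum_k|f_k-\theta_k|\le\sqrt\varepsilon\,\mu$ by the Cauchy–Schwarz inequality, and (7) follows.

Next, let $\mathcal H(t)$ be the conditional entropy of $Y(t)$ given $\mathcal G_0$. Then $\mathcal H(0)=0$ and $\mathcal H(t)\le M$. For $t\ge\delta$, stationarity shows that the conditional entropy of $Y(t)$ given $\mathcal G_\delta$ is $\mathcal H(t-\delta)$. The set $S$ is $\mathcal G_\delta$-measurable, and $\widehat D_t$ is determined by $Y(t)$ and $\mathcal G_0$. Therefore,
$$\mathcal H(t)-\mathcal H(t-\delta)\ge I(S;Y(t)\mid\mathcal G_0)\ge I(S;\widehat D_t\mid\mathcal G_0).$$
Summing over $t=\delta,2\delta,\dots,J\delta$ yields
$$M\ge\sum_{j=1}^JI(S;\widehat D_{j\delta}\mid\mathcal G_0).\tag{8}$$

For $t=j\delta$, let $W$ be the set of sources with an arrival in $(\delta,t]$. It is independent of $\mathcal G_\delta$. Every member of $S$ has an arrival in $(0,\delta]$. Hence Lemma 5 applies conditionally on $\mathcal G_0$, with
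$$\Gamma=\widehat D_t,\qquad\sigma=\lambda_{\max}\delta,\qquad p_k\le1-\mathrm e^{-\lambda_kt}.$$

Since $S\subset D_t$, Lemma 4 gives $\mathsf E|S\setminus\Gamma|=o(\mu)$. A source in $D_t\setminus W$ either has a delivery in $(0,\delta]$ or belongs to $Q(X(\delta))$. Thus
$$\mathsf E|\Gamma\setminus W|\le16\varepsilon\mu t+\mu\delta+B=\mu\delta+o(\mu).$$
Averaging the bound of Lemma 5 and using (7) and (8), we obtain
$$M\ge(1-\eta)\sum_kf_k\sum_{j=1}^J\delta\log\frac1{1-\mathrm e^{-\lambda_kj\delta}+\eta}-J\delta^2\lambda_{\max}\eta^{-1/\eta}\mu-o(\mu).$$

Divide by $n$ and let $K\to\infty$. Then let $\delta\to0$ with $J\delta=T$ fixed, which removes the second term. Finally, let $\eta\to0$ and $T\to\infty$. By (5), the inner sum tends to $\pi^2/(6\lambda_k)$ for each of the finitely many types. Since $n=\sum_kf_k/\lambda_k$, we conclude that $\liminf M/n\ge\pi^2/6$. $\square$

For identical sources, $n=\mu/\lambda_1$ and the average AoI is $K\Delta/\mu$. Theorem 2 then reads as follows.

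**Corollary 2.** *Suppose that all sources have the same rate $\lambda_1$ and the same weight, and that (2) holds.*

*(i) An average AoI of $(1+o(1))K/(2\mu)$ is attainable with $\frac{\pi^2}{6\log2}\frac{\mu}{\lambda_1}$ bits, which is $o(1)$ bits per source.*

*(ii) It is not attainable with any smaller multiple of $\mu/\lambda_1$.*

*(iii) With $\beta\mu/\lambda_1$ nats, where $0<\beta<\pi^2/6$, the best relative reduction of the average AoI from $K/\mu$ lies asymptotically between $3\beta/\pi^2$ and $82\beta$.*

## V. Numerical Example

We evaluate the formulas for $K=10^6$ sources that each generate one packet per second, with $\mu=10^4$ packets per second.

The preemptive M/M/1/1 system has an average AoI of $(1+\lambda/\mu)/\lambda_1=101$ seconds, and the lower bound is $50$ seconds. Any system with $B=1$ must wait for an arrival after each delivery, so $\theta\le\lambda\mu/(\lambda+\mu)$. Corollary 1 then shows that no such system with 32 bits of memory has an average AoI below 84 seconds.

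The threshold in Corollary 2 is about $23{,}700$ bits, or $0.024$ bits per source. One flag for each source would take $10^6$ bits. The threshold is a leading-order value and omits the buffer description and other finite-size corrections.

## VI. Conclusion

We studied the memory of finite-state Markovian servers shared by Poisson sources. For all parameter values, any excess of the reciprocal mean AoIs over the throughputs requires a proportional amount of memory or buffer space. In the overloaded limit (2) with finitely many source types, the optimal weighted AoI is attainable exactly from the threshold $(\pi^2/6)\sum_kf_k/\lambda_k$ nats onward.

Two questions remain open. Below the threshold, we have bounds on $\Delta^*(\beta)$ but not its exact limit. In addition, our policy needs a growing buffer. For a fixed buffer, including the bufferless server of [4], we have proved only that the threshold memory is necessary.

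## Appendix A: Proof of Lemma 3

Fix $k$, write $b:=b_k$, and choose the time unit so that $\lambda_k=1$. The AoI is at least the time since the last arrival, so $\mathsf E[A_k]\ge1$. If $b=1$ or $1/\mathsf E[A_k]\le\theta_k$, the zero test suffices. We therefore assume that neither holds. In particular, $\theta_k>0$.

*Step 1: Free time.* Call a state $x$ *free* if $k\notin Q(x)$. An *excursion* starts when source $k$ has an arrival in a free state. It ends when the state is next free, which is immediately if the packet is discarded. It is *successful* if it contains a delivery of source $k$.

Deleting the time spent in nonfree states gives an irreducible Markov chain in which each excursion is one jump. We mark each jump with the real time $\ell\ge0$ that it takes, where $\ell=0$ for ordinary transitions. Stationary probabilities and expectations in free time are the original ones conditioned on $X(0)$ being free. We denote them by $\widehat{\mathsf P}$ and $\widehat{\mathsf E}$. The marks $\ell$ accumulate at mean rate $b/(1-b)$ per unit of free time.

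Let $a(x)\le1$ be the rate of successful excursions from $x$, and let $\nu(x,x')$ be the rate of all other jumps from $x$ to $x'$. Let $r(x)$ be the mean free time until the next successful excursion. Then $1\le r(x)<\infty$, and
$$\sum_{x'}\nu(x,x')\{r(x')-r(x)\}=a(x)r(x)-1.\tag{9}$$

Put $m:=\widehat{\mathsf E}[r]$. In a free state, the AoI is at least the free time since the last successful excursion. The backward and forward recurrence times of a stationary point process have the same law. Hence
$$\mathsf E[A_k]\ge(1-b)m,\qquad(1-b)\widehat{\mathsf E}[a]\le\theta_k.\tag{10}$$

*Step 2: The test.* For $r\ge0$, define
$$F(r):=2-\tfrac12\{(2-r/m)^+\}^2.$$
Then $0\le F\le2$, $F'(r)=(2-r/m)^+/m$, and $rF'(r)\le1$. Put
$$g(x):=F(r(x)),\qquad d(x):=F'(r(x))\{a(x)r(x)-1\}.$$
Using $a\le1\le r$ and $F'(r)\ge(2-r/m)/m$, we obtain
$$|d|\le1,\qquad\widehat{\mathsf E}[d]\le\widehat{\mathsf E}[a]-1/m.\tag{11}$$
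We choose the test
$$\phi_k(u,x,x'):=\mathbf 1\{x,x'\text{ are free and }g(x')>g(x)+50u\}.$$

At a free time $t$, define
$$v(t):=\inf_s\{g(X(s-))+50(t-s)\},\qquad w(t):=\inf_s\{g(X(s))+25(t-s)\}.$$
The first infimum is over the starting times $s\le t$ of successful excursions, and the second is over all free times $s\le t$. Put $z:=\min\{g,v\}$ and $\chi:=z-w$. Then $0\le w\le z\le2$.

Let $p:=\widehat{\mathsf P}(g>v)$. If time $0$ is free and $g>v$, then the test equals one at some past arrival. Thus $V_k\ge(1-b)p$.

If $\phi_k(u,X(-u),X(0))=1$, then $u<1/25$ and
$$w(0)\le g(X(-u))+25u<g(X(0))-25u.$$
When $g\le v$ at time $0$, this gives $u<\chi/25$. Hence $U_k\le(1-b)(p+\widehat{\mathsf E}[\chi])/25$. Since $82(\mathrm e-1)/25<6$, we obtain
$$82I_k\ge(1-b)(76p-6\widehat{\mathsf E}[\chi]).\tag{12}$$

*Step 3: A potential function.* Define
$$h_w(z):=z+\tfrac18\{(z-w)^+\}^2,\qquad\Psi:=h_w(\min\{g,v\}).$$
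For fixed $w\ge0$, we have $1\le h_w'\le3/2$ on $[0,2]$. The function $h_w\circ F$ is continuously differentiable and concave. Indeed, it is constant beyond $2m$, and almost everywhere on $(0,2m)$ its second derivative is at most $(F')^2/4-1/m^2\le0$.

Between jumps, $v$ grows at rate $50$, and $w$ grows at rate $25$ whenever $\chi>0$. Thus $\Psi$ grows at rate at most
$$75\cdot\mathbf 1\{g>v\}-\tfrac{25}4\chi.\tag{13}$$

Consider a jump from $x$ to $x'$ with mark $\ell$, and denote the new values by primes. We have $w'=\min\{w+25\ell,g(x')\}$ and $z'\le g(x')$. It follows that $(z'-w')^+\le(z'-w)^+$, so the new potential is at most $h_w(z')$.

If the jump is a successful excursion, then $v'=z+50\ell$. Hence $\Psi$ increases by at most $75\ell$.

For any other jump, $v'=v+50\ell$. The increase is then at most $75\ell$ plus
$$h_w(\min\{g(x'),v\})-h_w(z)\le\mathbf 1\{g\le v\}\left(1+\frac\chi4\right)F'(r(x))\{r(x')-r(x)\}.$$
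This inequality follows from the concavity of $h_w\circ F$ if $g\le v$, and from the monotonicity of $h_w$ if $g>v$. Summing its right-hand side with the rates $\nu(x,x')$ and using (9) and (11) gives
$$\mathbf 1\{g\le v\}\left(1+\frac\chi4\right)d\le d+\mathbf 1\{g>v\}+\frac\chi4.\tag{14}$$

*Step 4: Rate conservation.* The process $\Psi$ is bounded and stationary in free time, so its mean drift is zero. Adding (13), (14), and the contribution of the marks, we get
$$0\le\widehat{\mathsf E}[d]+76p-6\widehat{\mathsf E}[\chi]+\frac{75b}{1-b}.$$
Multiplying by $1-b$ and using (10)–(12) yields
$$\frac{1-b}m-\theta_k\le82I_k+75b.$$
Finally, (10) and $\mathsf E[A_k]\ge1$ imply
$$\frac{1-b}m\ge\frac{(1-b)^2}{\mathsf E[A_k]}\ge\frac1{\mathsf E[A_k]}-2b.$$
Therefore $1/\mathsf E[A_k]-\theta_k\le82I_k+77b$, which proves the lemma. $\square$

## Appendix B: Proof of Lemma 6

Fix $\gamma\in(0,1)$ with $\gamma\pi^2/6<\beta$, and fix $\eta\in(0,1)$. Take $T$ so large that $\kappa:=2\mathrm e^{-\lambda_{\min}T}<1$. Then take a sufficiently small $\delta>0$ such that $J:=T/\delta$ is an integer. These parameters stay fixed as $K\to\infty$. For a type $c$, we write $K_c$ for its number of sources, and $\lambda_c$ and $f_c$ for their common values of $\lambda_k$ and $f_k$.

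*Step 1: The policy.* A Poisson clock of rate $\lceil\mu\rceil/\delta$ divides time into *frames* of $\lceil\mu\rceil$ ticks. The frame lengths are i.i.d., with mean $\delta$ and variance $\delta^2/\lceil\mu\rceil\to0$.

In each type, $\lfloor\gamma K_c\rfloor$ sources are *tracked*. We split them into
$$P_c:=\left\lceil\frac1{(1-\eta)f_c\delta}\right\rceil$$
groups whose sizes differ by at most one. Then $P_c\to\infty$, and the largest group size satisfies $g_c\sim\gamma(1-\eta)K_cf_c\delta\to\infty$.

At the start of each frame, the next group of each type in cyclic order is *opened*, and its members become *pending*. When a pending source generates a packet, the packet is *offered* and the source stops being pending. All other packets of tracked sources are discarded.

A group is closed after $J$ frames, and its members then stop being pending. It is closed earlier if, at some time in its $j$th frame, its pending fraction lies outside
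$$\mathcal I_{c,j}:=[\mathrm e^{-\lambda_c(j+1)\delta},\ \mathrm e^{-\lambda_c(j-2)\delta}].$$

A packet of an untracked source $k$ is offered with probability $(1-\eta)f_k/\lambda_k$, which is less than one for large $K$. Offered packets join a first-come-first-served queue with exponential service rate $\mu$, unless it already holds $B$ packets.

The environment stores the tick count within the frame and the frame number modulo $\prod_cP_c$. This takes $O(\log K)=o(n)$ nats, so the result would be unchanged if the environment were charged. We restrict the chain to a closed communicating class.

*Step 2: Memory.* The queue content has at most $(K+1)^B$ values. For each $c$ and $j\le J$, the controller also stores the pending subset of the group in its $j$th frame, or a symbol saying that the group is closed.

A set of size $g$ has at most $(g+1)\exp(g\max_{\mathcal I\cap[0,1]}H_b)$ subsets with relative size in an interval $\mathcal I$. Thus the memory is at most
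$$\sum_cg_c\sum_{j=1}^J\max_{\mathcal I_{c,j}\cap[0,1]}H_b+o(n).$$
As $\delta\to0$, the inner sum multiplied by $\delta$ tends to $\int_0^TH_b(\mathrm e^{-\lambda_ct})\,\mathrm dt$, which is less than $\pi^2/(6\lambda_c)$ by (5). For small $\delta$ and large $K$, the memory is therefore at most $\gamma\pi^2n/6+o(n)\le\beta n$.

*Step 3: The queue.* In every state, the total rate of offered packets is at most
$$\sum_c\left\{\frac{\lambda_cg_c\mathrm e^{\lambda_c\delta}}{1-\mathrm e^{-\lambda_c\delta}}+(1-\eta)f_c(K_c-\lfloor\gamma K_c\rfloor)\right\}.$$
Since $\sum_cK_cf_c=\mu$, this is at most $(1-\eta/2)\mu$ for small $\delta$ and large $K$.

Let $L(t)$ be the number of packets held. The drift of $L^2$ is at most $2\mu-\eta\mu L$. By Dynkin's formula, from any initial state and for any stopping time $\tau$ with finite mean,
$$\mathsf E\int_0^\tau\mathbf 1\{L(t)=B\}\,\mathrm dt\le\frac B{\eta\mu}+\frac{2\mathsf E[\tau]}{\eta B}.\tag{15}$$
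By (2), the right-hand side tends to zero if $\mathsf E[\tau]$ is bounded. Moreover, given the past, an accepted packet has mean sojourn time at most $B/\mu\to0$.

*Step 4: Tracked sources.* Let $k$ be a tracked source of type $c$. Call an opening of its group *good* if a packet of source $k$ is generated and delivered within the following $J+1$ frames. An opening can fail in four ways:

- Source $k$ has no arrival in $J$ frames. This has probability $\mathrm e^{-\lambda_cT}+o(1)$.
- The group is closed early. The pending fraction is monotone, so it suffices to check the frame boundaries. By the law of large numbers, this has probability $o(1)$.
- The offered packet finds the queue full. This has probability at most $\lambda_c$ times (15), with $\tau$ the length of the $J$ frames, and hence $o(1)$.
- Its sojourn time exceeds the length of frame $J+1$. This also has probability $o(1)$.

These bounds are uniform over the history before the opening. For large $K$, each opening therefore fails with conditional probability at most $\kappa$. Its outcome is settled before the group is opened again, because $P_c\ge J+1$.

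Observe the system at a typical frame boundary, and consider the openings that are at least $J+1$ frames old. The number of frames since the latest one is uniform on $\{J+1,\dots,J+P_c\}$ and independent of the frame lengths. The latest $i$ of these openings all fail with probability at most $\kappa^i$.

The AoI is at most the time since the latest good opening among them. By the Cauchy–Schwarz inequality, each of the $P_c$ frames added by the $i$th consecutive failure contributes at most $\sqrt2\,\delta\kappa^{i/2}$ to its mean. The length of the next frame is independent of the past, so the time average exceeds the average at frame boundaries by at most $\delta$. Consequently,
$$\mathsf E[A_k]\le\delta\left(J+1+\frac{P_c+1}2\right)+P_c\delta\frac{\sqrt{2\kappa}}{1-\sqrt\kappa},$$
and hence
$$f_k\mathsf E[A_k]\le\frac1{1-\eta}\left(\frac12+\frac{\sqrt{2\kappa}}{1-\sqrt\kappa}\right)+o(1).\tag{16}$$

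*Step 5: Untracked sources.* An untracked source $k$ offers packets as a Poisson process of rate $f':=(1-\eta)f_k\to0$. Consider a unit time interval that starts in any state. Some packet of source $k$ is offered in it with probability $1-\mathrm e^{-f'}$.

By (15), the probability that such a packet is blocked is $o(f')$. The probability that such a packet is accepted but remains at the end of the interval is at most
$$f'\int_0^1\min\{1,B/(\mu s)\}\,\mathrm ds=o(f').$$
Thus, whatever the past, a packet of source $k$ is generated and delivered within the interval with probability at least $q=(1-o(1))f'$. It follows that $\mathsf P(A_k>i)\le(1-q)^i$ for all integers $i\ge0$, and so
$$f_k\mathsf E[A_k]\le\frac1{1-\eta}+o(1).\tag{17}$$

The quantity $\Delta$ is the average of $f_k\mathsf E[A_k]$ with weights $f_k/\mu$. The total weight of the tracked sources tends to $\gamma$. Combining (16) and (17) gives
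$$\limsup\Delta^*(\beta)\le\frac1{1-\eta}\left(1-\frac\gamma2+\frac{\sqrt{2\kappa}}{1-\sqrt\kappa}\right).$$
Letting $T\to\infty$, $\eta\to0$, and $\gamma\uparrow\min\{1,6\beta/\pi^2\}$ proves the lemma. $\square$
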